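# Free Equality Axioms as a Source of Non-Elementary Speed-up in Logic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The free equality axioms are conservative over a definite program for positive formulas. Komara uses this fact to identify the explicit and the implicit notion of correct answer. We measure the cost of removing these axioms from a Hilbert-style first-order proof of length $\ell$. If the language has a function symbol of arity at least two, the worst-case cost is a tower of exponentials of height $\ell^{\Theta(1)}$. The lower bound holds for ground atoms and one fixed program, even if the new proof may use Skolem functions and the least element principle for a new linear order. If all function symbols have arity at most one, the cost is at most doubly exponential.

## 1 Introduction

Let $P$ be a definite program and $Q$ a query. Komara [10] compares two notions of correct answer:

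- **(a)** A substitution $\sigma$ is correct if $P\models Q\sigma$.
- **(b)** An existentially quantified system of equations $E$ is correct if $P^*\models E\to Q$, where $P^*$ is $P$ together with Clark's free equality axioms [5].

His Theorem 3.3 says that the two notions agree when $\sigma$ corresponds to $E$. It rests on his Proposition 3.4, by which
$$P\models F\quad\text{iff}\quad P^*\models F \tag{1}$$
for every positive formula $F$. The argument goes through Herbrand models and gives no bound on the lengths of proofs. We ask how far (1) can be improved in this respect. Does a short proof from $P^*$ always give a reasonably short proof from $P$?

The answer depends on the arities of the function symbols. If some symbol has arity at least two, there is no elementary bound. We give a program of fourteen clauses and ground atoms $A_n$ which have proofs from $P^*$ of polynomial length, while every proof from $P$ is at least as long as a tower of height $n-O(1)$ (Theorem 3.1). A tower of polynomial height always suffices. If all symbols have arity at most one, two exponentials suffice (Theorem 4.1). It follows that proofs from $P^*$ can become non-elementarily shorter when the language acquires a binary symbol occurring in neither the program nor the query (Corollary 4.2).

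The closest earlier results are the tower lower bounds of Statman [16] and Orevkov [11], sharpened by Buss [4]. They concern cut-free proofs and Herbrand disjunctions, and their examples have short proofs once cuts are allowed. Our lower bound allows arbitrary cuts. Boolos [2] shortens the proof of a Horn consequence by passing to second-order logic, whereas we stay in first-order logic. The theorem of Ehrenfeucht and Mycielski [6] gives non-recursive speed-ups by new axioms on unrestricted sentences. By Theorem 4.1, no such speed-up occurs in (1). Speed-ups for Presburger arithmetic and real closed fields are studied by Pakhomov and Daoud [12]. We know of no earlier published lower bound for (1).

Several of our tools are borrowed. The clauses for exponentiation are Orevkov's. That a pairing function lets short formulas describe objects of tower size goes back to Ferrante and Rackoff [7], and we combine this idea with Savitch's repeated squaring [15]. The lower bound uses the translation of Paris and Wilkie [13] to reduce to Håstad's theorem on Tseitin formulas [9].

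## 2 Notation and Definitions

**Programs.** We follow the terminology of [10]. A language $L$ has at least one constant. We assume that it has infinitely many predicate symbols of each arity. It is *monadic* if all its function symbols have arity at most one.

A *positive* formula is built from $True$, $False$, equations and atoms by $\wedge,\vee,\exists,\forall$. A *query* is a positive formula without $\vee$ and $\forall$. A *program* is a finite set of clauses $A\leftarrow Q$, where $Q$ is a query and $A$ is an atom (not an equation).

The theory $EQ_L$ consists of the quantifier-free *free equality axioms*. They say that every function symbol is injective, that distinct symbols have disjoint ranges, and that $x\ne t$ whenever $x$ is a proper subterm of $t$. We put $P^*=P\cup EQ_L$.

**Proofs.** We use a Hilbert-style calculus in which $\forall$ abbreviates $\neg\exists\neg$. It has:

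- a finite complete set of propositional schemes, and modus ponens;
- the identity axiom $x=x$ and the usual quantifier-free equality axioms;
- the substitution axioms $G_x[t]\to(\exists x)G$;
- the *$\exists$-rule*: from $G\to G'$ infer $(\exists x)G\to G'$, if $x$ is not free in $G'$.

Substituted terms are always assumed to be substitutable. A proof is a sequence of formulas, and its *length* is its number of symbols.

Let $cost_L(\ell)$ be the least $m$ with the following property: for every program $P$ over $L$, every positive formula having a proof from $P^*$ of length at most $\ell$ has a proof from $P$ of length at most $m$. Put $\tau(0)=0$ and $\tau(n+1)=2^{\tau(n)}$.

A proof *with choice* may also use the axioms of a strict linear order for a new predicate $<$, and the *choice axioms*
$$G(x,\bar y)\to G(k(\bar y),\bar y)\wedge\neg\,(x<k(\bar y)).$$
Here $x,\bar y$ include all free variables of $G$, and $k$ is a new function symbol. These symbols are introduced successively, each with one axiom, and $G$ may contain the earlier ones. Such axioms yield both Skolem axioms and the least element principle.

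We shall use three published results. A *definition* is an axiom $p(\bar x)\leftrightarrow G(\bar x)$, where $p$ is new and $G$ may contain previously defined predicates.

**Theorem 2.1 (Elimination of Definitions [1]).** *If a theory proves that there are two distinct elements, then definitions can be eliminated from its proofs with a polynomial increase in length.*

Let $T$ be a set of quantifier-free formulas and $F$ a prenex sentence. Let $(\exists\bar y)F_0$ be its Herbrand form, in which the universal variables are replaced using new function symbols. A *Herbrand proof* of $F$ from $T$ is a tautology $H\to D$, where $H$ is a conjunction of ground instances of members of $T$ and $D$ is a disjunction of ground instances of $F_0$.

**Theorem 2.2 (Herbrand's Theorem; see [3] and [14, §5]).**

- **(a)** *Suppose $F$ has a proof of length $\ell$ whose nonlogical, identity and equality axioms all belong to $T$. Then $F$ has a Herbrand proof from $T$ of length at most $\tau(\ell^{O(1)})$.*
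- **(b)** *A Herbrand proof of $F$ from $T$ yields a proof of $F$ from $T$ whose length is elementary in the lengths of $F$ and of the Herbrand proof.*

A *Tseitin system* on a graph has a propositional variable for each edge. For each vertex it has clauses prescribing the sum modulo 2 of the incident variables, and the prescribed sums add up to 1. The *depth* of a Frege refutation is the greatest depth of its formulas, with $\wedge$ and $\vee$ of unbounded arity. The next theorem is due to Håstad [9] for toroidal grids. The form for planar grids is a case of its extension to all graphs in [8].

**Theorem 2.3 ([8, 9]).** *There is $\gamma>0$ such that, for all sufficiently large $K$ and all $d\le\gamma\log K/\log\log K$, every Frege refutation of depth $d$ of a Tseitin system on the $K\times K$ grid has size at least $2^{K^{\gamma/d}}$.*

## 3 Speed-up

Fix a constant $0$. If $L$ is not monadic, fix also a symbol $h$ of arity at least two and write $\langle x,y\rangle$ for $h(x,y,\ldots,y)$.

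Our program uses two operations $f$ and $g$. In the *plain version* they are distinct unary function symbols. In the *coded version*, available in every non-monadic language, $f(x)$ abbreviates $\langle x,0\rangle$ and $g(x)$ abbreviates $\langle x,\langle0,0\rangle\rangle$. The program $P$ is:

$$
\begin{array}{ll}
(P1)& pow(0,y,f(y))\leftarrow\\
(P2)& pow(f(x),y,w)\leftarrow pow(x,y,z)\wedge pow(x,z,w)\\
(P3)& tow(0,0)\leftarrow\\
(P4)& tow(f(u),z)\leftarrow tow(u,x)\wedge pow(x,0,z)\\
(P5)& east(x,0,x)\leftarrow\\
(P6)& east(x,f(i),f(y))\leftarrow east(x,i,y)\\
(P7)& north(x,0,x)\leftarrow\\
(P8)& north(x,f(i),g(y))\leftarrow north(x,i,y)\\
(P9)& eq(x,x)\leftarrow\\
(P10)& eq(g(f(x)),f(g(x)))\leftarrow\\
(P11)& eq(f(x),f(y))\leftarrow eq(x,y)\\
(P12)& eq(g(x),g(y))\leftarrow eq(x,y)\\
(P13)& eq(x,z)\leftarrow eq(x,y)\wedge eq(y,z)\\
(P14)& goal(u)\leftarrow tow(u,i)\wedge east(0,i,x)\wedge north(x,i,x')\\
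&\qquad\qquad\quad{}\wedge north(0,i,y)\wedge east(y,i,y')\wedge eq(x',y')
\end{array}
$$

Let $\underline n$ be the term obtained by applying $f$ to $0$ exactly $n$ times, and let $A_n$ be $goal(\underline n)$. The program computes $K=\tau(n)$. It then checks that $K$ steps east followed by $K$ steps north lead to the same point as these steps in the opposite order.

**Theorem 3.1 (Speed-up).** *Let $P$ be either version of the program, over a language $L$.*

- **(a)** *If $L$ is not monadic, then $A_n$ has a proof from $P^*$ of length $n^{O(1)}$.*
- **(b)** *For all sufficiently large $n$, every proof of $A_n$ from $P$, even with choice, has length at least $\tau(n-2)$.*

**Short proofs.** Let $\Gamma$ be $P$ together with the following consequences of $EQ_L$:
$$
\begin{gathered}
\langle x,y\rangle=\langle x',y'\rangle\to x=x'\wedge y=y',\qquad \langle x,y\rangle\ne0,\\
f(x)=f(y)\to x=y,\qquad f(x)\neq0.
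\end{gathered}\tag{2}
$$
We write $i^+$ for $f(i)$ when $i$ serves as a counter. We shall show that if three fixed relations can be iterated $t$ times, then they can be iterated $2^t$ times.

A *node* is an element $\langle\langle x,y\rangle,w\rangle$, and its *label* is $(x,y)$. An element $T$ is the *join* of $T_1,T_2$ if $T=\langle\langle x,y\rangle,\langle T_1,T_2\rangle\rangle$, where $T_1$ and $T_2$ are nodes with labels $(x,z)$ and $(z,y)$ for some $z$. The three relations are:

- $R_1(x,y)$ iff $y=f(x)$;
- $R_2(x,y)$ iff $y=g(x)$;
- $R_3(U,T)$ iff $T$ is not a join, or $T$ is the join of some $T_1,T_2$ and $U\in\{T_1,T_2\}$.

A *level* is a tuple $\Lambda=(Z,N,X_1,X_2,X_3)$ of two unary and three ternary predicates. The sentence $Lev(\Lambda)$ says:

- **(L1)** $Z$ has exactly one element $t$. The set $N$ contains $0$ and $t$, and it contains $i^+$ for each $i\in N\setminus\{t\}$.
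- **(L2)** For $r=1,2,3$ we have $X_r(0,x,y)\leftrightarrow x=y$, and for $i\in N\setminus\{t\}$,
$$X_r(i^+,x,y)\leftrightarrow(\exists z)(X_r(i,x,z)\wedge R_r(z,y)).$$

For a formula $G(i)$, possibly with parameters, put
$$
\begin{aligned}
Prog(\Lambda,G)&\equiv G(0)\wedge(\forall i)(N(i)\wedge\neg Z(i)\wedge G(i)\to G(i^+)),\\
Ind(\Lambda,G)&\equiv Prog(\Lambda,G)\to(\forall i)(N(i)\to G(i)),\\
Tow(\Lambda,u)&\equiv(\forall i)(Z(i)\to tow(u,i)).
\end{aligned}
$$
Consider a model of $\Gamma$, possibly with additional predicates. We call $\Lambda$ *inductive* in this model if $Lev(\Lambda)$ holds and $Ind(\Lambda,G)$ holds for all formulas $G$ and all parameters.

**Proposition 3.2 (Next Level).** *There is a fixed tuple $\Lambda'$ of formulas in the symbols of $\Gamma$ and $\Lambda$ with the following property. In every model of $\Gamma$ in which $\Lambda$ is inductive, $\Lambda'$ is inductive and $Tow(\Lambda,u)\to Tow(\Lambda',u^+)$ holds.*

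We prove this in Appendix A.1.

**Lemma 3.3.** *If $\Lambda$ is inductive in a model of $\Gamma$, then $Tow(\Lambda,u)\to goal(u)$ holds there.*

**Proof:** By (L2) and induction on $i\in N$, the relations $X_1(i,\cdot,\cdot)$ and $X_2(i,\cdot,\cdot)$ are graphs of total functions. Denote them by $f^i$ and $g^i$. Induction with (P5)–(P8) gives $east(x,i,f^ix)$ and $north(x,i,g^ix)$.

Write $\sim$ for $eq$, which is reflexive and transitive. We have $gf^ix\sim f^igx$ for all $x$. The induction step, by (P10) and (P11), is
$$gff^ix\sim fgf^ix\sim ff^igx.$$
Next, $g^jf^t0\sim f^tg^j0$ for all $j\in N$. Here the step, by (P12) and the preceding claim, is
$$gg^jf^t0\sim gf^tg^j0\sim f^tgg^j0.$$
Take $j=t$ and apply (P14). □

**Proof of Theorem 3.1(a):** Regard the components of $\Lambda$, and one further unary predicate $I$, as new symbols. By Proposition 3.2 and compactness, the formulas
$$Lev(\Lambda'),\qquad Ind(\Lambda',I),\qquad Tow(\Lambda,u)\to Tow(\Lambda',u^+)$$
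follow from $\Gamma$, $Lev(\Lambda)$ and finitely many sentences $(\forall\bar y)Ind(\Lambda,G_s)$. Put
$$J(i)\equiv\bigwedge_s(\forall\bar y)\bigl(Prog(\Lambda,G_s)\to G_s(i,\bar y)\bigr).$$
Since $Prog(\Lambda,J)$ is valid, $Ind(\Lambda,J)$ implies all these sentences. Hence there is a fixed proof from $\Gamma$ of
$$Lev(\Lambda)\wedge Ind(\Lambda,J)\wedge Tow(\Lambda,u)\ \to\ Lev(\Lambda')\wedge Ind(\Lambda',I)\wedge Tow(\Lambda',u^+).\tag{3}$$
In the same way, Lemma 3.3 gives a formula $J^*$ not containing $I$ and a fixed proof of
$$Lev(\Lambda)\wedge Ind(\Lambda,J^*)\wedge Tow(\Lambda,u)\to goal(u).\tag{4}$$

Given $n$, we introduce predicates by definitions in the following order.

1. In $\Lambda_0$, both $Z$ and $N$ are $\{0\}$, and each $X_r(i,x,y)$ is $x=y$.
2. For $m=0,\ldots,n-1$, define $\Lambda_{m+1}$ by $\Lambda'$, with $\Lambda_m$ in place of $\Lambda$.
3. Define $I_n$ by $J^*$, with $\Lambda_n$ in place of $\Lambda$.
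4. For $m=n-1,\ldots,0$, define $I_m$ by $J$, with $\Lambda_m,I_{m+1}$ in place of $\Lambda,I$.

There is no circularity, because $\Lambda'$ does not contain $I$. Put
$$H_m\equiv Lev(\Lambda_m)\wedge Ind(\Lambda_m,I_m)\wedge Tow(\Lambda_m,\underline m).$$
The sentence $H_0$ is immediate from (P3). By (3), each implication $H_m\to H_{m+1}$ follows from the definitions by a renamed copy of one fixed proof and a substitution of $\underline m$ for $u$. By (4), the same holds for $H_n\to A_n$.

Thus $A_n$ has a proof from $\Gamma$ with definitions of length $O(n^2)$. As $\Gamma$ proves $f(0)\ne0$, Theorem 2.1 applies. □

**Long proofs.** Let $K=\tau(n)\ge2$, and consider the grid with vertex set $\{0,\ldots,K\}^2$. Give each inner edge $e$ a propositional variable $p_e$. For edges lying on the border put $p_e=0$, except that $p_e=1$ for the edge from $(0,0)$ to $(0,1)$.

Let $Ts_K$ say that the four values around each unit square have sum $0$ modulo 2. Every inner edge belongs to exactly two squares, and the exceptional edge to exactly one. So $Ts_K$ is a Tseitin system on the $K\times K$ grid of squares.

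For each assignment $p$ of the variables we define an interpretation $\mathcal I_p$ with domain
$$M=\{0,\ldots,K\}^2\times\mathbb Z_2.$$
The constant $0$ denotes $o=(0,0,0)$. Put
$$f(i,j,\varepsilon)=(i+1,j,\varepsilon+p_e),\qquad g(i,j,\varepsilon)=(i,j+1,\varepsilon+p_e),$$
where $e$ is the edge traversed. Elements with $i=K$ are fixed by $f$, and those with $j=K$ are fixed by $g$.

In the coded version, let $h(x,y,\ldots)$ be $f(x)$ if $y=o$, and $g(x)$ otherwise. Since $f(o)\neq o$, the two abbreviations receive the intended meanings. All remaining function symbols of $L$ have the constant value $o$.

The predicates do not depend on $p$. Writing $x_1$ for the first coordinate of $x$, we put:

- $pow(x,y,z)$ iff $z_1=\min(y_1+2^{x_1},K)$;
- $tow(u,z)$ iff $z_1=\min(\tau(u_1),K)$;
- $east(x,i,y)$ iff $x=o$ implies $y=(i_1,0,0)$, and $x=(0,K,1)$ implies $y=(i_1,K,1)$;
- $north(x,i,y)$ iff $x=o$ implies $y=(0,i_1,\min(i_1,1))$, and $x=(K,0,0)$ implies $y=(K,i_1,0)$;
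- $eq(x,y)$ iff $x=y$;
- $goal(u)$ iff $u_1\ne n$.

The other predicates of $L$ are empty, and $<$ is any fixed linear order on $M$.

**Lemma 3.4.** *For every $p$, the atom $A_n$ is false in $\mathcal I_p$, and all clauses other than (P10) are true. Clause (P10) holds at $(i,j,\varepsilon)$ if $i=K$ or $j=K$. Otherwise it holds there iff $p$ satisfies the equation of the square with lower left corner $(i,j)$.*

**Proof:** As $n\le K$, the value of $\underline n$ is $(n,0,0)$. So $A_n$ is false.

Clauses (P1)–(P4) express the recursions for $y+2^x$ and $\tau$, truncated at $K$. Truncation does no harm, because $2^K\ge K$ and $\tau(K)\ge K$. Clauses (P5)–(P8) hold because the paths specified by $east$ and $north$ follow the four sides of the grid, with the prescribed edge values. Clauses (P9) and (P11)–(P13) are true of identity.

If $u_1=n$, the first five atoms in the body of (P14) force $i_1=K$ and
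$$x=(K,0,0),\quad x'=(K,K,0),\quad y=(0,K,1),\quad y'=(K,K,1).$$
The last atom is then false, so (P14) holds.

Finally, the two terms of (P10) coincide when $i=K$ or $j=K$. Otherwise they follow the two routes around a unit square. □

**Proposition 3.5 (Translation).** *There is a constant $C$ such that a proof with choice of $A_n$ from $P$, of length $\ell$, yields a Frege refutation of $Ts_K$ of depth at most $C\ell$ and size at most $K^{C\ell}$.*

We prove this in Appendix A.2.

**Proof of Theorem 3.1(b):** Suppose there is a proof of length $\ell\le\sqrt{\log_2K}$. Then $Ts_K$ has a refutation of depth $O(\sqrt{\log K})$ and size $2^{O((\log K)^{3/2})}$. By Theorem 2.3, a refutation of this depth has size at least $2^{2^{\Omega(\sqrt{\log K})}}$, a contradiction for large $K$. Hence $\ell>\sqrt{\tau(n-1)}\ge\tau(n-2)$ for all large $n$. □

## 4 Elimination of Free Equality Axioms

We now consider arbitrary programs and arbitrary positive formulas.

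**Theorem 4.1 (Cost of Conservativity).**

- **(a)** *If $L$ is monadic, then $cost_L(\ell)\le2^{2^{O(\ell)}}$.*
- **(b)** *If $L$ is not monadic, then there are $\delta>0$ and an integer $c$ such that, for all sufficiently large $\ell$,*
$$\tau(\lfloor\ell^{\delta}\rfloor)\le cost_L(\ell)\le\tau(\ell^c).$$

*In particular, $cost_L$ has an elementary bound if and only if $L$ is monadic.*

**Proof:** Part (a) is proved in Appendix A.3. The lower bound in (b) follows from Theorem 3.1 for the coded version.

For the upper bound, consider a proof of a positive formula $F$ from $P^*$. At polynomial cost we may assume that $F$ is a prenex sentence with a positive matrix. We may also assume that the clauses used are quantifier-free, by renaming the bound variables of their bodies apart and erasing the quantifiers. Theorem 2.2(a) gives a Herbrand proof $H\to D$ of length at most $\tau(\ell^{O(1)})$.

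For a ground formula $G$, obtain $G^\circ$ by replacing each equation by $True$ if its sides are identical, and by $False$ otherwise. Then $H^\circ\to D^\circ$ is a tautology. The instances of the identity, equality and free equality axioms themselves become tautologies, so they can be dropped.

If $G$ is positive, then $G^\circ\to G$ follows propositionally from equations $t=t$. Given these equations, each clause instance $A\leftarrow Q$ implies $A\leftarrow Q^\circ$, and $D^\circ$ implies $D$. We obtain a Herbrand proof of $F$ from the clauses and $x=x$ alone, which is at most polynomially longer. Apply Theorem 2.2(b). □

**Corollary 4.2 (Extension of the Language).** *Let $P$ be the plain version of the program of Section 3, over a monadic language $L$. Let $L'$ be $L$ with one new binary function symbol. Then $A_n$ has a proof from $P\cup EQ_{L'}$ of length $n^{O(1)}$. For all sufficiently large $n$, every proof of $A_n$ from $P\cup EQ_L$ has length at least $\tau(n-5)$.*

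**Proof:** The first claim is Theorem 3.1(a). For a proof from $P\cup EQ_L$ of length $\ell$, Theorems 4.1(a) and 3.1(b) give $2^{2^{O(\ell)}}\ge\tau(n-2)$. Hence $\ell=\Omega(\tau(n-4))$. □

We close with three comments.

1. The empty substitution corresponds to the system $True$. So the gap between the two notions of correct answer in Theorem 3.3 of [10] already appears for a ground query and the trivial answer. The gap concerns first-order proofs of correctness. We do not claim that either form of SLD-resolution finds the short proofs.
2. The canonical language of [10] adds infinitely many constants, which leaves a monadic language monadic. By Corollary 4.2, these constants cannot replace even one unused binary symbol.
3. We do not determine the exponent in the height of the tower. Nor do we prove a lower bound on $cost_L$ for monadic $L$, where the doubly exponential bound may not be optimal.

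## A Appendix: Remaining Proofs

### A.1 Proof of Proposition 3.2

We work in a model of $\Gamma$ in which $\Lambda$ is inductive, with $Z=\{t\}$. Definable sets may have parameters. The product $SS'$ of relations means first $S$, then $S'$. None of the formulas constructed below depends on the model.

**Lemma A.1.** *For every definable binary relation $S$ there is a definable family $(S_i)_{i\in N}$ such that $S_0=S$ and $S_{i^+}=S_iS_i$ for $i\in N\setminus\{t\}$.*

**Proof:** A *leaf* is a node whose label belongs to $S$. Call $T$ *$i$-good* if every $U$ with $X_3(i,U,T)$ is a leaf. Thus the $0$-good elements are the leaves.

By (2), the element $0$ is neither a leaf nor a join. So $R_3(0,0)$ holds, and induction gives $X_3(i,0,0)$ for all $i\in N$.

Let $i\in N\setminus\{t\}$. If $T$ is not a join, then $X_3(i^+,0,T)$, and so $T$ is not $i^+$-good. If $T$ is the join of $T_1,T_2$, these are unique by (2), and
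$$X_3(i^+,U,T)\leftrightarrow X_3(i,U,T_1)\vee X_3(i,U,T_2).$$
Hence the $i^+$-good elements are exactly the joins of two $i$-good nodes. Let $S_i$ be the set of labels of $i$-good nodes. □

**Lemma A.2.** *Let $S$ be definable and let $W=id\cup S$. Suppose that $x$ has no successor under $S_tS$. Then $\{y\mid W_t(x,y)\}$ is the least definable set containing $x$ and closed under $S$.*

**Proof:** Induction on $i\in N$ gives
$$id\subseteq W_i,\qquad S_i\subseteq W_i,\qquad S_iS=SS_i.$$
It also shows that every definable set closed under $S$ is closed under $W_i$. So the stated set contains $x$ and lies inside every definable $S$-closed set containing $x$.

To see that it is closed under $S$, we prove by induction that
$$W_iS\subseteq W_i\cup S_iS.$$
For $i=0$ this is clear. The step is
$$
\begin{aligned}
W_iW_iS&\subseteq W_iW_i\cup W_iS_iS\\
&=W_iW_i\cup W_iSS_i\\
&\subseteq W_iW_i\cup W_iS_i\cup S_iSS_i\\
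&\subseteq W_{i^+}\cup S_{i^+}S.
\end{aligned}
$$
Now take $i=t$ and use the assumption on $x$. □

**Proof of Proposition 3.2:** Apply Lemma A.1 to the graph of $f$. By induction, the resulting relations are graphs of total functions $\varphi_i$, with $\varphi_0=f$ and $\varphi_{i^+}=\varphi_i\circ\varphi_i$. Induction with (P1) and (P2) gives $pow(i,y,\varphi_i(y))$ for all $y$.

Put $t'=\varphi_t(0)$ and $Z'=\{t'\}$. By (P4), $tow(u,t)$ implies $tow(u^+,t')$, as required.

To define $N'$, let $S=\{(j,j^+)\mid j\ne t'\}$. By induction, $S_i$ is contained in the graph of $\varphi_i$. So the only possible $S_t$-successor of $0$ is $t'$, which has no $S$-successor. Let $N'$ be the set given by Lemma A.2 for $x=0$.

If $t'\notin N'$, then $N'$ is closed under $f$. By induction it is closed under every $\varphi_i$, and so it contains $t'$, a contradiction. Thus (L1) holds for $\Lambda'$. If $Prog(\Lambda',G)$ holds, then $\{j\in N'\mid G(j)\}$ contains $0$ and is closed under $S$, so it equals $N'$. This proves $Ind(\Lambda',G)$.

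To define $X'_r$, take instead
$$S=\{(\langle j,y\rangle,\langle j^+,z\rangle)\mid j\ne t',\ R_r(y,z)\}.$$
By (2) and induction, every $S_i$-successor of $\langle j,y\rangle$ has first component $\varphi_i(j)$. Hence $\langle0,x\rangle$ has no successor under $S_tS$. Let $C_x$ be its closure, given by Lemma A.2, and let $X'_r(j,x,y)$ mean $\langle j,y\rangle\in C_x$.

The set $\{\langle0,x\rangle\}\cup S[C_x]$ is definable and contained in $C_x$, and therefore closed under $S$. By minimality,
$$C_x=\{\langle0,x\rangle\}\cup S[C_x].$$
Together with (2), this gives $X'_r(0,x,y)\leftrightarrow x=y$ and
$$X'_r(j^+,x,y)\leftrightarrow j\ne t'\wedge(\exists z)(X'_r(j,x,z)\wedge R_r(z,y)).$$
So (L2) holds for $\Lambda'$. □

### A.2 Proof of Proposition 3.5

Add the elements of $M$ to the language as names. By an *instance* of a term or formula we mean the result of replacing its free variables by such names.

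For each function symbol $k$ and all $\bar a,a$ in $M$ we define a propositional formula $[k,\bar a,a]$, meaning that $k(\bar a)$ has the value $a$. For $k$ in $L$ it is the constant or literal read off from $\mathcal I_p$. For a choice symbol with defining formula $G$ it is
$$[G(a,\bar a)]\wedge\bigwedge_{b<a}\neg[G(b,\bar a)],$$
where the first conjunct is omitted if $a$ is the last element of $M$. A choice symbol whose axiom does not occur in the proof is given the constant value $o$.

For a name $b$, let $[b\downarrow a]$ be the truth value of $a=b$. For other closed terms and for sentences put
$$
\begin{aligned}
[k(\bar t)\downarrow a]&=\bigvee_{\bar a}\Bigl([k,\bar a,a]\wedge\bigwedge_i[t_i\downarrow a_i]\Bigr),\\
[q(\bar t)]&=\bigvee_{\bar a\in q}\ \bigwedge_i[t_i\downarrow a_i],\\
[(\exists x)G(x)]&=\bigvee_{a\in M}[G(a)].
\end{aligned}
$$
Here $q$ is any predicate, including $=$ and $<$. The translation commutes with the connectives.

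The recursion is well founded, because choice symbols are introduced successively. Each branch of it passes through each choice axiom at most once, and these axioms have total length at most $\ell$. As $|M|=2(K+1)^2$, the translations we need have depth $O(\ell)$ and size $K^{O(\ell)}$.

We first derive the following in the Frege system, for the instances of the terms and substitutions occurring in the proof:

- **(i)** exactly one of the formulas $[t\downarrow a]$, $a\in M$, holds;
- **(ii)** $[t\downarrow a]\to([G(t)]\leftrightarrow[G(a)])$.

For fixed $k$ and $\bar a$, exactly one formula $[k,\bar a,a]$ holds. For a choice symbol this follows by running through $M$ in order, whatever the formulas $[G(b,\bar a)]$ are. Then (i) follows by induction on $t$, distinguishing cases according to the values of its arguments.

For (ii), first derive $[t\downarrow a]\to([s(t)\downarrow b]\leftrightarrow[s(a)\downarrow b])$ by induction on the term $s(x)$. The case $s=x$ is (i). Then use induction on $G$.

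We now derive from $Ts_K$ the translation of every instance of every line of the proof.

1. Propositional axioms and modus ponens are preserved by the translation.
2. For a substitution axiom, (i) and (ii) show that $[G(t)]$ implies $\bigvee_a[G(a)]$.
3. For the $\exists$-rule, combine the $|M|$ relevant instances of the premise.
4. An equality axiom for a function symbol either has a variable-free false premise or follows from (i). The other equality axioms, the identity axiom and the order axioms translate to true variable-free formulas.
5. For an instance $G(b,\bar a)\to G(k(\bar a),\bar a)\wedge\neg(b<k(\bar a))$ of a choice axiom, distinguish the cases $[k,\bar a,a]$. If $b<a$, the case contradicts $[G(b,\bar a)]$. If $a\le b$, then $[G(a,\bar a)]$ is a conjunct of the case, or else $a=b$ and it is the premise. Apply (ii).
6. For an instance of a program clause, evaluating its terms involves a bounded number of variables $p_e$. Distinguish all assignments to them. In each case the values of the terms are derivable, and hence, by (i), so is the truth value of the instance. By Lemma 3.4, either the instance is true or the assignment violates a clause of $Ts_K$.

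There are $K^{O(\ell)}$ statements to derive, including the intermediate ones for (i) and (ii). Each follows from earlier ones in depth $O(\ell)$ and size $K^{O(\ell)}$. The last line gives $[A_n]$. Evaluating $\underline n$ along the lower border and using (i) gives $\neg[A_n]$. □

### A.3 Proof of Theorem 4.1(a)

Fix a proof of a positive formula $F$ from $P^*$, of length $\ell$, in a monadic language. The *rank* of a formula is its nesting depth of quantifiers. We first remove the substitution axioms, following Tarski [17].

**Lemma A.3.** *The proof can be turned into one which uses, in place of substitution axioms, valid quantifier-free formulas and the axioms*
$$G\to(\exists x)G,\qquad(\exists x)\,x=t\quad(x\text{ not in }t).$$
*The new proof has length $\lambda=\ell^{O(1)}$. Its number of variables, its ranks and its term depths are at most $\ell$.*

**Proof:** Derive $x=t\to(G\leftrightarrow G_x[t])$ by induction on $G$. The atomic case is a valid quantifier-free formula, and the quantifier case uses the first new axiom and the $\exists$-rule. Thus $x=t\to(G_x[t]\to(\exists x)G)$ is derivable. If $x$ is not in $t$, the $\exists$-rule and the second new axiom remove the premise.

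Otherwise take a new variable $z$ and put $G'=G_x[t_x[z]]$. The case just treated gives $G'\to(\exists x)G$, and hence $(\exists z)G'\to(\exists x)G$. It also gives $G'_z[x]\to(\exists z)G'$, and $G'_z[x]$ is $G_x[t]$. The same $z$ serves throughout the proof. □

Let $\mathcal T$ be the set of terms built from the function symbols of the proof and infinitely many new variables. It is a forest, with an edge labelled $k$ from $t$ to $k(t)$. A *valuation* $\alpha$ maps the variables of the proof into $\mathcal T$.

Let $B(G,\alpha,\rho)$ be the subgraph induced on the terms within undirected distance $\rho$ of a constant or of some $\alpha(x)$ with $x$ free in $G$. Put $\rho_q=\ell\cdot4^q$.

We define a formula $G^\alpha$ by bounding quantifiers, in the manner of [7].

- For an atom $A$, let $A^\alpha$ be its instance $A\alpha$.
- Let $(s=t)^\alpha$ be $True$ if $s\alpha$ and $t\alpha$ are identical, and $False$ otherwise.
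- The translation commutes with the connectives.
- If $H$ is $(\exists x)G$, where $G$ has rank $q$, put $\rho=\rho_q$ and
$$H^\alpha=\bigvee_{t\in B(H,\alpha,2\rho+1)}G^{\alpha[x\leftarrow t]}\ \vee\ \bigvee_{|w|\le\rho}(\exists z)\,G^{\alpha[x\leftarrow w(z)]}.$$

Here $w$ ranges over strings of unary symbols, and $z$ is a new variable absent from the values of the free variables of $H$.

The formula $G^\alpha$ depends only on the values of the free variables of $G$, and its own free variables occur in those values. We disregard the names of bound variables and the order of disjuncts, since changing them costs only polynomially many symbols.

**Lemma A.4.** *Let $G$ have rank $q$ and term depths at most $\ell$. If a substitution $\theta$ maps $B(G,\alpha,\rho_q)$ isomorphically onto $B(G,\alpha\theta,\rho_q)$, then $G^{\alpha\theta}$ is $(G^\alpha)\theta$.*

**Proof:** We use induction on $G$. Atoms are immediate. The values of both sides of an equation lie in $B(G,\alpha,\rho_0)$, where $\theta$ is injective.

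Suppose that $t$ is within distance $a$ of one of the centres of $B(G,\alpha,\rho_q)$, and that $a+b\le\rho_q$. Then $\theta$ maps the ball of radius $b$ around $t$ onto the one around $t\theta$, because all the paths concerned stay in the two isomorphic graphs. In particular, the hypothesis passes to the arguments of a connective.

Now consider $H\equiv(\exists x)G$, with $\rho$ as in the definition. The hypothesis is given for radius $4\rho\ge3\rho+1$. So $\theta$ matches the terms indexing the disjuncts of the first kind, together with their balls of radius $\rho$. The induction hypothesis applies to each such disjunct.

For disjuncts of the second kind, choose $z$ new for both valuations and let $\theta$ fix it. The ball around $w(z)$ lies in a separate tree before and after the substitution. So the induction hypothesis applies again. □

**Lemma A.5.** *For positive $G$, the implication $G^\alpha\to G\alpha$ has a proof without nonlogical axioms, of length polynomial in the lengths of $G$, $G^\alpha$ and the values of $\alpha$.*

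**Proof:** We use induction on $G$. Atoms, equations, $\wedge$ and $\vee$ are immediate. For $(\exists x)G$, each disjunct implies $((\exists x)G)\alpha$ by the induction hypothesis, a substitution axiom and, for the second kind, the $\exists$-rule.

The translation of $(\forall x)G$, that is, of $\neg(\exists x)\neg G$, implies $(\forall z)G^{\alpha[x\leftarrow z]}$. To see this, take the disjunct with empty $w$. The induction hypothesis then gives $((\forall x)G)\alpha$. □

**Proof of Theorem 4.1(a):** We show that, under every valuation $\alpha$, the translation of each line of the proof from Lemma A.3 is provable from $P$.

1. Propositional axioms and modus ponens are preserved.

2. A valid quantifier-free formula or a free equality axiom is true in every interpretation on the term algebra $\mathcal T$. Its translation is therefore a tautology, with at most $\lambda$ distinct atoms.

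3. For a clause $A\leftarrow Q$, combine its instance $A\alpha\leftarrow Q\alpha$ with Lemma A.5.

4. In the translation of $(\exists x)\,x=t$, the disjunct indexed by $t\alpha$ is $True$.

5. Consider $G\to H$, where $H$ is $(\exists x)G$, and put $t=\alpha(x)$. If $t\in B(H,\alpha,2\rho+1)$, then $G^\alpha$ is a disjunct of $H^\alpha$.

   Otherwise write $t=w(t_0)$, with $w$ as long as possible subject to $|w|\le\rho$. The substitution $\theta=\{z\leftarrow t_0\}$ fixes $B(H,\alpha,\rho)$. It maps the ball of radius $\rho$ around $w(z)$ isomorphically onto the one around $t$. The latter ball neither meets $B(H,\alpha,\rho)$ nor is adjacent to it. By Lemma A.4, $G^\alpha$ is $(G^{\alpha[x\leftarrow w(z)]})\theta$. A substitution axiom now gives a disjunct of $H^\alpha$.

6. Suppose that $(\exists x)G\to G'$ is inferred from $G\to G'$. As $x$ is not free in $G'$, the premise supplies $G^{\alpha[x\leftarrow t]}\to(G')^\alpha$ for every $t$. This handles disjuncts of the first kind. For the second kind take $t=w(z)$, with $z$ not free in $(G')^\alpha$, and apply the $\exists$-rule.

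For the last line, let $\alpha$ map distinct variables to distinct new variables. Lemma A.5 gives $F\alpha$, and renaming gives $F$.

It remains to count. The forest has degree at most $\ell+1$, and all radii are $2^{O(\ell)}$. So each quantifier produces at most $b=2^{2^{O(\ell)}}$ disjuncts.

Work backwards from the last line. Each pair of a line and a valuation calls for at most $b$ such pairs with earlier lines. Hence at most $(b+1)^\lambda$ pairs are needed, and their valuations have depth at most $\lambda(2\rho_\ell+1)$.

Each translated line has length at most $b^{\ell}2^{O(\ell)}$. Each of the six steps has a proof polynomial in this bound, with an additional factor $2^{O(\lambda)}$ for the truth tables in step 2. Since $\lambda=\ell^{O(1)}$, the total length is $2^{2^{O(\ell)}}$. □
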